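# Exact Weighted Matroid Intersection from a Near-Linear Sample

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a simple sampling loop: keep a sample of the input, choose a cover of the sample, and add an element that the cover misses. We prove that with a suitable choice of covers this loop solves maximum-weight matroid intersection exactly after $O(r\log^5(rW))$ steps. The two matroids are known in advance, $r$ is the largest size of a common independent set, and the hidden weights are integers in $\{0,\dots,W\}$. The bound does not depend on the size $m$ of the ground set, or on which uncovered element is added. It counts steps, not running time.

As consequences, two players who split the weighted elements can find an optimum deterministically with $\tilde O(r)$ bits of communication, and for $0/1$ weights $\tilde O(\sqrt{mr})$ quantum queries suffice. Both bounds are optimal up to polylogarithmic factors. Such results were known for bipartite matching. For arbitrary matroids, the best bound we know of was $\tilde O(r^{3/2})$ elements, even without weights.

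## 1 INTRODUCTION

Matroid intersection can be solved offline in polynomial time [10, 11]. In the unweighted case, Cunningham's algorithm takes $O(mr^{3/2})$ independence tests for $m$ elements and solutions of size at most $r$ [9]. On massive inputs $m$ is much larger than $r$, and collecting the elements in one place is itself the bottleneck. One then wants to know how few of them must be collected.

For bipartite matching, Behnezhad, Derakhshan, Esfandiari, Tan and Yami [3] proposed to repeatedly sample edges missed by a minimum vertex cover of the current sample. They proved a $1-\varepsilon$ approximation after $1/\varepsilon$ rounds of $n^{1.5}$ edges each. Their experiments showed more: the loop ended with an *exact* solution after sampling about one percent of the edges. We ask how generally sampling against covers gives exact answers from a small sample.

In our setting, the two matroids are public and the weights are hidden. An absent element has weight zero. The algorithm names a cover, that is, a dual solution. It receives one uncovered element together with its weight, or learns that none exists.

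Blikstad, van den Brand, Efron, Mukhopadhyay and Nanongkai [5] showed that $\tilde O(n)$ such steps suffice for bipartite matching, also with weights. They run a cutting-plane method on fractional vertex covers, which have only $n$ variables. The dual of matroid intersection has variables for all $m$ elements, so the same argument gives only $\tilde O(m)$. Cheng, Jiang, Sawettamalya and Yu [7] point out a similar dimension obstacle for non-bipartite matching.

For arbitrary matroids, near-linear samples are known for approximate solutions. Quanrud [19] gets a $1-\varepsilon$ approximation from $\tilde O(r\,\mathrm{poly}(1/\varepsilon))$ sampled elements, by reweighting in the style of Clarkson [8]; see also [2] for matchings. There are also approximate streaming and one-way protocols [12, 13]. For exact solutions, the best bound we are aware of is $\tilde O(r^{3/2})$ elements, obtained in the unweighted case by simulating the $O(\sqrt r)$ phases of [9].

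In this paper, we present a deterministic algorithm that finds a maximum-weight common independent set of any two matroids, with a certificate of optimality, in $O(r\log^5(rW))$ steps. Every cover it names is an integral cover of its current sample, though not necessarily a cheapest one.

The algorithm has two ingredients. First, it puts dual variables only on the elements of its current solution, of which there are at most $r$. This gives a convex function in low dimension, and an exchange argument shows that its response to single new elements controls the distance to the optimum. Second, it evaluates this function under a Gaussian distribution, chosen to balance expected value against entropy. We show that any element with a noticeable expected effect increases a potential of near-linear range, even if the effect comes from rare events.

Several ideas are borrowed. The potential is the objective of Gaussian variational inference [6], and it plays the role of the volume in the inscribed ellipsoid method [21]. The exchange argument is in the spirit of local search for matroid intersection [16]. The structure we find in the Hessian is Murota's $L^\natural$-convexity [18].

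The algorithm carries over directly to communication and query models (Section 5). It is highly adaptive, so it does not improve pass complexity, and we make no claim about its running time.

## 2 NOTATIONS

The matroids $\mathcal M_1,\mathcal M_2$ have a common ground set $E$ of size $m$, independent sets $\mathcal I_1,\mathcal I_2$, and rank functions $\rho_1,\rho_2$. Every common independent set has at most $r$ elements, where $r\ge2$. The hidden weights are $w:E\to\{0,\dots,W\}$, where $W\ge1$. The notation $\tilde O$ hides factors polylogarithmic in $m$, $r$ and $W$.

We write $y(X)=\sum_{e\in X}y(e)$, and we extend vectors on subsets of $E$ by zeros. For $y\in\mathbb R^E$ let
$$\hat\rho_i(y)=\max_{I\in\mathcal I_i}y(I)=\int_0^\infty\rho_i(\{e:y(e)>s\})\,ds .$$
For $S\subseteq E$, $\mathrm{opt}(S)$ is the largest $w$-weight of a common independent subset of $S$. We use $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\xi$ always denotes a standard Gaussian vector.

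A *cover* is a pair $\mathcal C=(y_1,y_2)$ of nonnegative integer vectors on $E$. Its *cost* is $\hat\rho_1(y_1)+\hat\rho_2(y_2)$. It *covers* $e$ if $y_1(e)+y_2(e)\ge w(e)$. A cover of all elements costs at least $\mathrm{opt}(E)$. A *query* names a cover, and returns an arbitrary uncovered element with its weight, or reports that there is none.

We use two classical facts.

**Weight splitting** ([10, 11]; see [20, Chapter 41]). For every $c\in\mathbb R^E$,
$$\max_{I\in\mathcal I_1\cap\mathcal I_2}c(I)=\min_{y_1+y_2=c}\ \hat\rho_1(y_1)+\hat\rho_2(y_2).$$
If $c$ is a nonnegative integer vector, the minimum is attained by nonnegative integer vectors. We call such a pair an *optimal splitting* of $c$.

**Exchange.** Let $B$ and $I$ be independent in a matroid. There is a map $\sigma:B\to I\cup\{\bot\}$ that fixes $B\cap I$, takes each value in $I$ at most once, and makes $I-\sigma(e)+e$ independent for every $e\in B$. Here $I-\bot=I$.

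To see this, send $e\in B\setminus I$ to $\bot$ if $I+e$ is independent. For any set $Y$ of the other elements of $B\setminus I$, the independent set $Y\cup(B\cap I)$ is spanned by $B\cap I$ and the elements of $I\setminus B$ on the fundamental circuits of $Y$. There are therefore at least $|Y|$ such elements, and Hall's theorem applies.

## 3 ALGORITHM

In this section we describe the algorithm (Figure 1). It keeps a sample $\mathcal S$ of elements whose weights are known, and works in phases. A phase fixes an upper bound $\Delta$ on the remaining error, a best solution $J\subseteq\mathcal S$, and a parameter $\beta$. We write $H=\mathcal S\setminus J$ and $d=|J|\le r$. Throughout, $\ell=C\ln(rW)$ for a sufficiently large absolute constant $C$.

```
 1: procedure IntersectionBySampling(M1, M2, r, W)
 2:     S ← ∅,  Δ ← rW
 3:     loop
 4:         J ← a maximum-weight common independent subset of S
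 5:         β ← 8rℓ/Δ
 6:         while opt(S) < w(J) + Δ/8 do
 7:             p ← the prices for H = S \ J
 8:             C ← an optimal splitting of p
 9:             query C
10:             if no element is uncovered then leave the while loop
11:             add the returned element to S
12:         end while
13:         if Δ < 1 then return J and C
14:         Δ ← 7Δ/8
15:     end loop
16: end procedure
```
**Figure 1: Matroid Intersection via Sampling**

It remains to define the prices in Line 7. For $\theta\in\mathbb R^J$ put $\theta_1=\theta$ and $\theta_2=w|_J-\theta$. We let each matroid decide separately which elements of $J$ to keep, and we pay $\theta_i(j)$ if $\mathcal M_i$ keeps $j$. The best possible improvement over $J$ is then
$$F_H(\theta)=\max\big\{\,w(X)+\theta_1(S_1)+\theta_2(S_2)\,\big\}-w(J). \tag{1}$$
The maximum is over $X\subseteq H$ and $S_1,S_2\subseteq J$ with $X\cup S_1\in\mathcal I_1$ and $X\cup S_2\in\mathcal I_2$.

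The function $F_H$ is convex and $1$-Lipschitz in each coordinate. It is nonnegative, since $X=\emptyset$ and $S_1=S_2=J$ is allowed. Adding an element $e$ to $H$ increases it pointwise by an amount between $0$ and $w(e)$. We smooth it slightly by setting $\tilde F_H(\theta)=\mathbb E\,F_H(\theta+\xi/\beta)$.

Let $\nu_0=N(0,W^2I)$. For a nondegenerate Gaussian distribution $\nu$ on $\mathbb R^J$, define
$$\Psi_H(\nu)=\beta\,\mathbb E_\nu\tilde F_H+\mathrm{KL}(\nu\,\|\,\nu_0),\qquad \Phi(H)=\min_\nu\Psi_H(\nu). \tag{2}$$
The minimum is attained, because both terms are nonnegative and continuous, and the second has compact sublevel sets. Let $\nu_H$ be a minimizer. If $J$ is empty, $\mathbb R^J$ is a single point and $\Phi(H)=\beta F_H$.

For $e\notin\mathcal S$ and an integer $t\ge0$, the *gain* $\gamma(e,t)$ is the value that $\mathbb E_{\nu_H}[\tilde F_{H+e}-\tilde F_H]$ would have if $w(e)$ were $t$. Note that $\gamma(e,0)=0$. The *prices* are
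$$p(e)=\begin{cases}w(e)&\text{if }e\in\mathcal S,\\ \max\{t\in\{0,\dots,W\}:\gamma(e,t)<1/\beta\}&\text{if }e\notin\mathcal S.\end{cases}$$
They depend only on the matroids and the sample. All ties in the algorithm are broken by a fixed rule.

The cover in Line 8 satisfies $y_1+y_2=p$, so it covers $\mathcal S$. A returned element $e$ is therefore new. It has $w(e)>p(e)$, and hence $\gamma(e,w(e))\ge1/\beta$.

## 4 ANALYSIS

In this section we show that each phase makes $O(r\ell^4)$ queries and reduces the error bound by a constant factor. We first prove that the potential $\Phi$ stays small, then that every queried cover is cheap, and finally that every returned element increases $\Phi$.

Since $7/8\le\Delta\le rW$ in every phase, we have $1/W\le\beta\le10r\ell$. Put $\Lambda=r\beta^2+1$. We choose the constant $C$ so that
$$24\,r^2W^2\Lambda\le e^{\ell}. \tag{3}$$
This implies $2\beta W\le e^\ell$ and $3+\ln(\beta W)\le\ell$.

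**Lemma 4.1.** *Whenever a query is made, $0\le\Phi(H)<2r\ell$.*

*Proof.* Both terms of (2) are nonnegative. For the upper bound, take an optimal splitting $(y_1,y_2)$ of $w|_{\mathcal S}$, and let $\theta^*=y_1|_J\in[0,W]^J$. At $\theta^*$, every term of the maximum in (1) equals $y_1(X\cup S_1)+y_2(X\cup S_2)$, which is at most $\mathrm{opt}(\mathcal S)$. By Line 6, $F_H(\theta^*)<\Delta/8$.

Let $\nu=N(\theta^*,\beta^{-2}I)$. The Lipschitz property gives
$$\beta\,\mathbb E_\nu\tilde F_H\le\beta F_H(\theta^*)+2d<r\ell+2d.$$
Since $\beta W\ge1$,
$$\mathrm{KL}(\nu\|\nu_0)=\frac12\Big(\frac{d}{\beta^2W^2}+\frac{|\theta^*|^2}{W^2}-d\Big)+d\ln(\beta W)\le\frac d2+d\ln(\beta W).$$
The sum is less than $r\ell+d(3+\ln(\beta W))\le2r\ell$. $\square$

The next lemma compares an arbitrary solution with the effects of its elements taken one at a time. It holds for all $\theta$ and all nonnegative weights.

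**Lemma 4.2.** *For every $\theta\in\mathbb R^J$ and every common independent set $B\subseteq E$,*
$$w(B)\le w(J)+3F_H(\theta)+\sum_{e\in B\setminus\mathcal S}\big(F_{H+e}(\theta)-F_H(\theta)\big).$$

*Proof.* Write $F=F_H(\theta)$. Let $g_e=F_{H+e}(\theta)-F$ for $e\notin\mathcal S$, and $g_e=0$ for $e\in\mathcal S$. For $Y\subseteq E\setminus J$ with $Y\in\mathcal I_i$, define
$$u_i(Y)=\max\{\theta_i(S):S\subseteq J,\ Y\cup S\in\mathcal I_i\}=\int_0^\infty\Big(\rho_i\big(Y\cup\{j\in J:\theta_i(j)>s\}\big)-|Y|\Big)ds .$$
The function $u_i$ is nonincreasing. By the integral formula, it is submodular on the subsets of any independent set. For common independent $Y\subseteq E\setminus J$, put
$$v(Y)=w(Y)+u_1(Y)+u_2(Y)-w(J).$$
Then $v(\emptyset)\ge0$, and $F$ is the maximum of $v$ over common independent subsets of $H$.

Let $(X,S_1,S_2)$ attain the maximum in (1), and let $I_i=X\cup S_i$. Define nonnegative *values* on $I_i\cup\{\bot\}$ by
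$$q_i(j)=\theta_i(j)\ \ (j\in S_i),\qquad q_i(x)=u_i(X-x)-u_i(X)\ \ (x\in X),\qquad q_i(\bot)=0 .$$
For $x\in X$, the inequality $v(X)\ge v(X-x)$ says that $q_1(x)+q_2(x)\le w(x)$. Therefore
$$q_1(I_1)+q_2(I_2)\le w(J)+F. \tag{4}$$
Let $\sigma_i$ be the exchange map from $B$ to $I_i$ in $\mathcal M_i$. We bound $w(e)$ for each $e\in B$.

*Case 1: $e\in J$.* We claim that $\theta_i(e)\le q_i(\sigma_i(e))$ for $i=1,2$. If $e\in S_i$, this is an equality. Otherwise there are two possibilities.

- If $\sigma_i(e)\notin X$, then $X\cup(S_i-\sigma_i(e)+e)$ is independent, and the claim follows from the optimality of $S_i$.
- If $\sigma_i(e)=x\in X$, then $(X-x)\cup(S_i+e)$ is independent, so $u_i(X-x)\ge u_i(X)+\theta_i(e)$.

Adding the claims for $i=1,2$ gives
$$w(e)\le q_1(\sigma_1(e))+q_2(\sigma_2(e)). \tag{5}$$

*Case 2: $e\notin J$.* Let $X^i=X\setminus\{\sigma_i(e)\}$ and $X_e=X^1\cap X^2$. Then $e\notin X^i$ and $X^i+e\in\mathcal I_i$. We claim that
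$$u_i(X^i+e)-u_i(X^i)\ge-q_i(\sigma_i(e)).$$
Again there are two possibilities.

- If $\sigma_i(e)\in X$, then $(X^i+e)\cup S_i$ is independent, so $u_i(X^i+e)\ge u_i(X)=u_i(X^i)-q_i(\sigma_i(e))$.
- Otherwise $X^i=X$, and $(X+e)\cup(S_i-\sigma_i(e))$ is independent, which gives the claim directly.

By submodularity, the claim remains true with $X_e$ in place of $X^i$. The set $X_e+e$ is a common independent subset of $H+e$, so $v(X_e+e)\le F+g_e=v(X)+g_e$. Combining these facts gives
$$w(e)\le q_1(\sigma_1(e))+q_2(\sigma_2(e))+g_e+v(X)-v(X_e). \tag{6}$$

It remains to sum the losses $v(X)-v(X_e)$. Write $X=\{x_1,\dots,x_k\}$ and let
$$a(x_s)=v(\{x_1,\dots,x_s\})-v(\{x_1,\dots,x_{s-1}\}).$$
Since $v$ is submodular on the subsets of $X$, we have $a(x)\ge v(X)-v(X-x)\ge0$. Adding the elements of $X\setminus X_e$ back in order also shows that $v(X)-v(X_e)\le a(X\setminus X_e)$. Each $x\in X$ lies in $X\setminus X_e$ for at most two elements $e$, one for each exchange map. So the losses sum to at most $2a(X)=2(v(X)-v(\emptyset))\le2F$.

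Sum (5) and (6) over $B$. Each $\sigma_i$ takes each value in $I_i$ at most once, so (4) completes the proof. $\square$

We can now bound the cost of the covers that the algorithm names.

**Lemma 4.3.** *Every queried cover costs at most $w(J)+7\Delta/8$.*

*Proof.* By weight splitting, the cost equals $p(B)$ for some common independent set $B$. Apply Lemma 4.2 with the weights $p$, which agree with $w$ on $\mathcal S$. Average it over the point $\theta+\xi/\beta$, where $\theta\sim\nu_H$. This gives
$$p(B)\le w(J)+3\,\mathbb E_{\nu_H}\tilde F_H+\sum_{e\in B\setminus\mathcal S}\gamma(e,p(e))\le w(J)+\frac{3\Phi(H)+r}{\beta}.$$
By Lemma 4.1, the last fraction is at most $7r\ell/\beta=7\Delta/8$. $\square$

We next show that a returned element increases $\Phi$. The danger is that a slightly different Gaussian avoids the element's gain at almost no cost. We rule this out using the fact that the Hessian of $\tilde F_H$ is built from a short, fixed list of directions.

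**Definition 4.4 (Laplacian Function).** Let $\mathcal A$ consist of the standard unit vectors $\mathbf e_j$ of $\mathbb R^J$ and the differences $\mathbf e_j-\mathbf e_k$, one for each unordered pair. A smooth function $U$ on $\mathbb R^J$ is *$\Lambda$-Laplacian* if
$$\nabla^2U(\theta)=\sum_{a\in\mathcal A}\lambda_a(\theta)\,aa^{\top},\qquad 0\le\lambda_a(\theta)\le\Lambda\quad\text{for all }\theta .$$

Note that $|\mathcal A|\le r^2$.

**Lemma 4.5.** *The function $U(\theta)=\beta\tilde F_H(\theta)+|\theta|^2/(2W^2)$ is $\Lambda$-Laplacian.*

*Proof.* The maximum in (1) is a weighted matroid intersection problem on $H$ and two copies of $J$. The $i$th copy has weights $\theta_i$. It behaves as $J$ in $\mathcal M_i$ and consists of coloops in the other matroid.

In a splitting, weight $t$ on a coloop contributes $\max(t,0)$. Moving that weight to the other matroid increases the other term by at most the same amount. So we may give the coloops weight zero, and weight splitting yields
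$$F_H(\theta)+w(J)=\min_{z\in\mathbb R^H}\ \hat\rho_1\big((\theta,z)\big)+\hat\rho_2\big(w|_{\mathcal S}-(\theta,z)\big). \tag{7}$$

Call a function $f$ on a Euclidean space *submodular* if $f(x)+f(x')\ge f(x\vee x')+f(x\wedge x')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. For $t\in\mathbb R$ and $y\in\mathbb R^{\mathcal S}$,
$$\hat\rho_i(y-t\mathbf 1)=\int_{-\infty}^{\infty}\mathbf 1[t\le s]\ \rho_i(\{e\in\mathcal S:y(e)>s\})\,ds .$$
Introduce an extra element $*$. Consider the set function that equals $\rho_i$ on sets without $*$ and equals zero on sets containing $*$. It is submodular, because $\rho_i$ is monotone and submodular. The integrand is this set function evaluated on a level set of $(t,y)$, with $t$ as the coordinate of $*$. Hence $\hat\rho_i(y-t\mathbf 1)$ is submodular in $(t,y)$.

The map $(t,y)\mapsto(-t,\,w|_{\mathcal S}-y)$ exchanges $\vee$ and $\wedge$. So $\hat\rho_2(w|_{\mathcal S}-y+t\mathbf 1)$ is also submodular in $(t,y)$.

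Now replace $(\theta,z)$ by $(\theta,z)-t\mathbf 1$ in (7). Minimizing over $z$ preserves submodularity, and so does averaging over translations. Therefore $\tilde F_H(\theta-t\mathbf 1)$ is submodular in $(t,\theta)$. It is smooth, so its mixed second derivatives are nonpositive. This means that
$$\partial_j\partial_k\tilde F_H\le0\quad(j\ne k),\qquad\sum_k\partial_j\partial_k\tilde F_H\ge0 .$$

We may thus take $\lambda_{\mathbf e_j-\mathbf e_k}=-\partial_j\partial_kU$ and $\lambda_{\mathbf e_j}=\sum_k\partial_j\partial_kU$, and these are nonnegative. Finally,
$$\partial_j\partial_k\tilde F_H(\theta)=\beta\,\mathbb E\big[\xi_k\,\partial_jF_H(\theta+\xi/\beta)\big]$$
has absolute value at most $\beta$. So every coefficient is at most $r\beta^2+1=\Lambda$. $\square$

We also need to know that a small change of a Gaussian cannot make an event much rarer, unless it is already very rare. Let $\delta=1/(20\ell)$.

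**Lemma 4.6.** *Let $\mu\in\mathbb R^d$, and let $D$ be a symmetric matrix with $|\mu|^2+\|D\|_F^2\le\delta^2$. For every measurable $f:\mathbb R^d\to[0,K]$,*
$$\mathbb E f\big(\mu+(I+D)\xi\big)\ge\tfrac12\,\mathbb Ef(\xi)-\tfrac12Ke^{-\ell}.$$

*Proof.* Define $Q$ by $I+Q=(I+D)^{-2}$. Then $\|Q\|_F\le3\delta$. The logarithm of the density of $\mu+(I+D)\xi$ relative to that of $\xi$ is
$$P(z)=-\tfrac12\big(z^\top Qz-\operatorname{tr}Q\big)+\mu^\top(I+Q)z-\tfrac12\mu^\top(I+Q)\mu+\tfrac12\big(\ln\det(I+Q)-\operatorname{tr}Q\big).$$
At $z=\xi$, the four terms have $L^2$ norms at most $2.2\delta$, $1.3\delta$, $\delta^2$ and $4.5\delta^2$. Hence $\|P(\xi)\|_2\le5\delta$.

Gaussian hypercontractivity [14, Theorem 5.10] states that $\|P(\xi)\|_q\le(q-1)\|P(\xi)\|_2$ for $q\ge2$ and polynomials of degree at most two. Taking $q=\ell$ gives $\|P(\xi)\|_\ell\le1/4$. By Markov's inequality,
$$\Pr\big[\,|P(\xi)|>\ln2\,\big]\le(4\ln2)^{-\ell}\le e^{-\ell}.$$
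Outside this event, the density ratio is at least $1/2$. $\square$

Using the last two lemmas, we show that the minimizer in (2) can neither stay in place nor move away for free.

**Lemma 4.7.** *If $\mathbb E_{\nu_H}[\tilde F_{H+e}-\tilde F_H]\ge1/\beta$, then $\Phi(H+e)\ge\Phi(H)+\delta^2/(64\ell)$.*

*Proof.* The case $d=0$ is immediate, so let $d\ge1$. Write $\nu_H=N(\bar\theta,A^2)$ with $A$ symmetric and positive definite. Every nondegenerate Gaussian is the law of $\bar\theta+A(\mu+(I+D)\xi)$ for a unique vector $\mu$ and symmetric matrix $D\succ-I$.

Let $V(z)=U(\bar\theta+Az)$, with $U$ as in Lemma 4.5. Up to an additive constant, $\Psi_H$ equals
$$\psi(\mu,D)=\mathbb E\,V\big(\mu+(I+D)\xi\big)-\ln\det(I+D).$$
This function is convex, and it is minimized at $(0,0)$.

Its derivative in $D$ vanishes there, so $\mathbb E\langle\nabla V(\xi),D\xi\rangle=\operatorname{tr}D$ for all symmetric $D$. Gaussian integration by parts turns this into $\mathbb E\,\nabla^2V(\xi)=I$. Since $\nabla^2V\succeq A^2/W^2$, we get $A\preceq WI$.

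By Lemma 4.5, $\nabla^2V(z)=\sum_a\lambda'_a(z)\,b_ab_a^\top$, where $b_a=Aa$ and $\lambda'_a(z)=\lambda_a(\bar\theta+Az)\in[0,\Lambda]$. Writing $\bar\lambda_a=\mathbb E\lambda'_a(\xi)$, we have
$$\sum_{a\in\mathcal A}\bar\lambda_a\,b_ab_a^\top=I,\qquad|b_a|^2\le2W^2. \tag{8}$$

*Distant Gaussians are expensive.* Fix $(\mu,D)$ with $|\mu|^2+\|D\|_F^2=\delta^2$. For $s\in[0,1]$, let $\phi(s)=\psi(s\mu,sD)$ and $Z_s=s\mu+(I+sD)\xi$. Then $\phi'(0)=0$ and $\phi''(s)=T_1+T_2$, where
$$T_1=\sum_a\mathbb E\big[\lambda'_a(Z_s)\,\langle b_a,\mu+D\xi\rangle^2\big]\ge0,\qquad T_2=\big\|(I+sD)^{-1}D\big\|_F^2\ge\tfrac12\|D\|_F^2 .$$

For each $a$, we have $\langle b_a,D\xi\rangle^2\le2\ell\,|Db_a|^2$ except with probability $2e^{-\ell}$. When this holds, the inequality $(x+y)^2\ge x^2/2-y^2$ gives
$$\langle b_a,\mu+D\xi\rangle^2\ge\kappa_a:=\max\big\{0,\ \tfrac12\langle b_a,\mu\rangle^2-2\ell\,|Db_a|^2\big\}.$$
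Note that $\kappa_a\le W^2|\mu|^2$.

Lemma 4.6 gives $\mathbb E\lambda'_a(Z_s)\ge\frac12\bar\lambda_a-\Lambda e^{-\ell}$. The exceptional event removes at most another $2\Lambda e^{-\ell}$ from this expectation. Using (8) and then (3),
$$T_1\ge\sum_a\kappa_a\Big(\tfrac12\bar\lambda_a-3\Lambda e^{-\ell}\Big)\ge\tfrac14|\mu|^2-\ell\|D\|_F^2-3r^2W^2\Lambda e^{-\ell}|\mu|^2\ge\tfrac18|\mu|^2-\ell\|D\|_F^2 .$$
Since $T_1\ge0$, it follows that
$$\phi''(s)\ge\frac{T_1}{4\ell}+T_2\ge\frac{|\mu|^2}{32\ell}+\frac{\|D\|_F^2}{4}\ge\frac{\delta^2}{32\ell}.$$
Thus $\psi(\mu,D)\ge\psi(0,0)+\delta^2/(64\ell)$. By convexity, the same bound holds whenever $|\mu|^2+\|D\|_F^2\ge\delta^2$. Since $\Psi_{H+e}\ge\Psi_H$, every such Gaussian $\nu$ has $\Psi_{H+e}(\nu)\ge\Phi(H)+\delta^2/(64\ell)$.

*Nearby Gaussians see the new element.* Let $h=\beta(\tilde F_{H+e}-\tilde F_H)$. It takes values in $[0,\beta W]$, and $\mathbb E_{\nu_H}h\ge1$. If $\nu$ has $|\mu|^2+\|D\|_F^2\le\delta^2$, then Lemma 4.6 and (3) give
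$$\mathbb E_\nu h\ge\tfrac12-\tfrac12\beta We^{-\ell}\ge\tfrac14 .$$
Hence $\Psi_{H+e}(\nu)=\Psi_H(\nu)+\mathbb E_\nu h\ge\Phi(H)+\frac14$.

The two cases include every nondegenerate Gaussian, which proves the lemma. $\square$

We are now ready to prove the main result.

**Theorem 4.8.** *Let $\mathcal M_1,\mathcal M_2$ be known matroids whose common independent sets have at most $r\ge2$ elements, and let the hidden weights lie in $\{0,\dots,W\}$. Whichever uncovered elements are returned, the algorithm in Figure 1 makes $O(r\log^5(rW))$ queries. It returns a maximum-weight common independent set $J$ and a cover of all elements whose cost is $w(J)$.*

*Proof.* Every returned element has gain at least $1/\beta$. By Lemma 4.7, it increases $\Phi$ by $\Omega(1/\ell^3)$. By Lemma 4.1, a phase therefore makes $O(r\ell^4)$ queries. There are $O(\log(rW))$ phases, which gives the stated bound.

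We claim that $\mathrm{opt}(E)\le w(J)+\Delta$ at the start of every phase. This is clear for the first phase. A phase ends in one of two ways.

- The test in Line 6 fails. Then the next $J$ is heavier by at least $\Delta/8$.
- The queried cover misses no element. Then $\mathrm{opt}(E)\le w(J)+7\Delta/8$ by Lemma 4.3, and the next $J$ is at least as heavy.

In both cases the claim holds for the next phase, with $7\Delta/8$ in place of $\Delta$.

In the last phase $\Delta<1$, so $J$ is optimal by integrality. The test in Line 6 then never fails, and the phase ends with a cover of all elements. Its cost is an integer that is at least $w(J)$ and, by Lemma 4.3, less than $w(J)+1$. $\square$

The number of queries is optimal up to the logarithmic factors. Consider $r$ elements of weight one that are free in both matroids. If one of them is never returned, the answers are also consistent with that element having weight zero. So $r$ queries are needed to determine the optimum value.

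## 5 CONSEQUENCES

In this section we apply Theorem 4.8 in two standard models. The matroids remain public in both.

### 5.1 Communication

Alice and Bob hold disjoint subsets of $E$, and each knows the weights of their own elements. All other elements have weight zero.

**Corollary 5.1.** *The players can find a maximum-weight common independent set deterministically with $O(r\log^5(rW)\log(mW))$ bits of communication. In the worst case, $\Omega(r)$ bits are needed to compute its weight, even with randomization and $W=1$.*

*Proof.* Both players run the algorithm, so both know each cover. Alice sends one of her uncovered elements with its weight, or reports that she has none. In the latter case Bob does the same. Each query costs $O(\log(mW))$ bits.

For the lower bound, let both matroids allow one element from each of $r$ pairs $\{a_i,b_i\}$. Given $X,Y\subseteq\{1,\dots,r\}$, Alice holds $a_i$ for $i\notin X$ and Bob holds $b_i$ for $i\notin Y$, all with weight one. The optimum is $r$ exactly when $X$ and $Y$ are disjoint, and set disjointness needs $\Omega(r)$ bits [15]. $\square$

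The corollary also applies to minimum-cost common bases. For costs in $\{0,\dots,W\}$, give each held element the weight $rW+1$ minus its cost.

For example, suppose the edges of an $n$-vertex graph are split between the players, and costs and colors are polynomially bounded integers. Then $\tilde O(n)$ bits suffice to find a cheapest spanning tree whose edges have distinct colors. They also suffice for a maximum-weight bipartite matching whose endpoints on each side must be independent in a public matroid.

### 5.2 Quantum queries

Here $W=1$, and the algorithm has quantum query access to the bits $w(e)$. We use the following theorem of Lin and Lin [17]; see also [4]. Suppose a deterministic algorithm computes a function by reading at most $T$ input bits, at most $K$ of which are ones. Then the function has bounded-error quantum query complexity $O(\sqrt{TK})$.

**Corollary 5.2.** *For $0/1$ weights, a maximum-weight common independent set can be found with $O(\sqrt{mr}\,\log^{5/2}r)$ bounded-error quantum queries. For all $m\ge r$, some pair of matroids requires $\Omega(\sqrt{mr})$ queries.*

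*Proof.* To answer a query $(y_1,y_2)$, go through the unread elements with $y_1(e)+y_2(e)=0$ in a fixed order, and stop at the first one of weight one. Every element previously read as one is in the sample and is therefore covered, so this answers the query correctly. No bit is read twice, and every one that is read is a returned element. Thus $T\le m$ and $K=O(r\log^5r)$.

For the lower bound, let both matroids allow one element from each of $r$ blocks of size $\lfloor m/r\rfloor$, and make any remaining elements loops. Deciding whether the optimum is $r$ is an AND of $r$ ORs, which needs $\Omega(\sqrt{mr})$ queries [1]. $\square$

## REFERENCES

[1] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 64(4):750–767, 2002.

[2] S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. In *SOSA*, pages 337–354, 2024.

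[3] S. Behnezhad, M. Derakhshan, H. Esfandiari, E. Tan, and H. Yami. Brief announcement: Graph matching in massive datasets. In *SPAA*, 2017.

[4] S. Beigi and L. Taghavi. Quantum speedup based on classical decision trees. *Quantum*, 4:241, 2020.

[5] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. In *FOCS*, 2022.

[6] E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. *J. Mach. Learn. Res.*, 14:2239–2286, 2013.

[7] Y. Cheng, T. Jiang, P. Sawettamalya, and H. Yu. On the communication complexity of maximum matching and negative-weight shortest paths. *arXiv:2607.05751*, 2026.

[8] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2):488–499, 1995.

[9] W. H. Cunningham. Improved bounds for matroid partition and intersection algorithms. *SIAM J. Comput.*, 15(4):948–957, 1986.

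[10] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87, 1970.

[11] A. Frank. A weighted matroid intersection algorithm. *J. Algorithms*, 2(4):328–336, 1981.

[12] C.-C. Huang and Y. Kobayashi. Auction-based algorithms for matroid intersection: Near-linear query complexity and constant-pass semi-streaming. *arXiv:2609.38685*, 2026.

[13] C.-C. Huang and F. Sellier. Robust sparsification for matroid intersection with applications. In *SODA*, 2024.

[14] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[15] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5(4):545–557, 1992.

[16] J. Lee, M. Sviridenko, and J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. *Math. Oper. Res.*, 35(4):795–806, 2010.

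[17] C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 12(18):1–35, 2016.

[18] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[19] K. Quanrud. Adaptive sparsification for matroid intersection. In *ICALP*, 2024.

[20] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[21] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 37:226–230, 1988.
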